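# BOUNDARY ESTIMATION AT THE MINIMAX RATE UNDER COVARIANCE ASSUMPTIONS ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A region of hot spots is observed in noise on an $n\times n$ lattice. It belongs to a known class of VC dimension at most $V$, whose members occupy a fraction of the lattice bounded away from 0 and 1. Mu (2015) stated a consistency theorem, without a rate, for stationary noise with correlation $o(h^{-2})$ at distance $h$. We determine the optimal rate when the noise is only assumed to be centered with covariance $O(h^{-\alpha})$, $\alpha>1$. In the worst case over such classes, the minimax fraction of misclassified nodes has order $n^{-2/(V+1)}$ for $\alpha>2$, $(n^{-2}\log n)^{1/(V+1)}$ for $\alpha=2$, and $n^{-2\alpha/(2+\alpha V)}$ for $1<\alpha<2$. We also find the exact dependence on a small signal-to-noise ratio. One randomized estimator attains all these rates without knowing the means or the noise. After preprocessing of the class, which does not involve the data, it takes $O(n^2)$ operations. For $V\ge2$, the usual maximizer of the criterion function has worst-case rate $n^{-1/V}$, which is polynomially slower.

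## 1. INTRODUCTION

Spatial data on disease, rainfall or crop yield often show a region where the mean response is higher than elsewhere. The errors in such data are rarely independent, and what is known about them is usually a correlogram rather than a joint distribution. We ask how accurately the region can be recovered from this much information.

We use the lattice design of Mu [11]. Let $J_n=\{(i/n,j/n):1\le i,j\le n\}$ and $N=n^2$. We observe
$$Y_s=\mu_2+\tau\,1_{\theta_0}(s)+\epsilon_s,\qquad s\in J_n,\qquad \tau=\mu_1-\mu_2\neq0 .$$
The means $\mu_1,\mu_2$ are unknown, and the noise is centered with finite variances. The region $\theta_0$ lies in a known class $\Theta$ of VC dimension at most $V$, each member of which contains between $pN$ and $(1-p)N$ nodes.

The main result of [11] (Theorem 3.6.1 and its consequences in §3.6) is that the maximizer of a criterion function is consistent when the noise is strictly stationary with correlation $o(h^{-2})$. No rate is given. A thresholding algorithm with $O(n^2)$ candidates is also proposed there, but it does not compute the maximizer over $\Theta$, and we show in §4.1 that it is inconsistent.

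We drop stationarity. For $z\in\mathbb Z^2$ put $\rho_\alpha(z)=(1+|z|^2)^{-\alpha/2}$ and $\rho_\infty(z)=1\{z=0\}$. Let $\mathcal E_\alpha(\sigma)$ be the set of centered noise laws with
$$|\operatorname{cov}(\epsilon_s,\epsilon_t)|\le\sigma^2\rho_\alpha(n(s-t)),\qquad s,t\in J_n .$$
Every noise allowed in [11] lies in $\mathcal E_2(\sigma)$ for some $\sigma$ independent of $n$. For $0<\kappa\le1$ and $n\ge3$ define
$$
\delta_n=1\wedge\begin{cases}
(\kappa^2n^2)^{-1/(V+1)},&2<\alpha\le\infty,\\
(\kappa^2n^2/\log n)^{-1/(V+1)},&\alpha=2,\\
(\kappa^2n^\alpha)^{-2/(2+\alpha V)},&1<\alpha<2.
\end{cases}\tag{1}
$$
In all cases $\delta_n\ge N^{-1/(V+1)}$. Let $d^*$ be the fraction of misclassified nodes, up to interchange of the two regions. Our main result (Theorems 3.6.2 and 3.7.1) is that, for large $n$,
$$
\sup_{\Theta}\ \inf_{\hat\theta}\ \sup_{\theta_0\in\Theta,\ |\tau|\ge\kappa\sigma,\ \epsilon\in\mathcal E_\alpha(\sigma)}E\,d^*(\hat\theta,\theta_0)\ \asymp\ \delta_n, \tag{2}
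$$
with constants depending only on $V,p,\alpha$. The outer supremum is over the classes described above.

The estimator that attains (2) does not use $\alpha,\sigma,\kappa$ or the means, and takes $O(n^2)$ operations after preprocessing of $\Theta$. For fixed $\tau$ it is consistent under any weakly stationary noise whose correlation tends to zero, however slowly. The lower bound holds even if the means and the law of the noise are known. For $\alpha>2$ it holds for strictly stationary uncorrelated noise, and hence within the noise assumptions of [11].

## 2. LITERATURE REVIEW

### 2.1. Methods for independent data

The criterion function goes back to Carlstein & Krishnamoorthy [3] and Müller & Song [12]; see also Ferger [7]. Korostelev & Tsybakov [9] developed the minimax theory for smooth boundaries.

For general VC classes, the closest result is that of Su, Chen & Wang [15, Theorem 1]. Under independent Gaussian noise they bound the error of a CUSUM maximizer by a multiple of $V\sigma^2\log N/(Np\tau^2)$. There $V$ enters as a factor. By (2), it enters the exponent once the noise is merely uncorrelated.

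### 2.2. Methods for dependent data

Wang & Zheng [17] treat regions that meet each lattice column in boundedly many segments. They allow spatial dependence under sub-Gaussian assumptions. Bonnerjee, Karmakar & Michailidis [2] localize axis-parallel rectangles in nearly linear time, assuming a maximal inequality with more than two moments. Both papers allow several regions, which we do not. Neither covers general VC classes or works from a covariance bound alone.

Adams & Nobel [1] proved a uniform law of large numbers for VC classes under ergodic sampling. It concerns random locations and has no rate. We know of no earlier minimax rate for VC classes under covariance assumptions.

### 2.3. Sources of our techniques

Descent through successively finer packings was used by Neykov [13] for Gaussian means. We compare candidates by the $\ell_2$-sampling estimate of an inner product, as in Clarkson, Hazan & Woodruff [4]. The comparisons are arranged in a knockout tournament with lengthening matches, as in Feige et al. [6].

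Our lower bound hides a second candidate in the noise, in the manner of symmetrizable channels [5]. Its stationary version uses the cyclic symmetry of finite geometries found by Singer [14]. The chaining in §4.2 parallels an argument in discrepancy theory [10].

## 3. BOUNDARY ESTIMATE

Throughout, $c$ and $C$ are positive constants that depend only on $V$, $p$ and, where it appears, $\alpha$.

### 3.1. Boundary candidates

Write $\sharp_n(\theta)=|\theta\cap J_n|/N$ and
$$d(\theta,\theta')=\sharp_n(\theta\triangle\theta'),\qquad d^*(\theta,\theta')=d(\theta,\theta')\wedge d(\theta^c,\theta').$$
Both are pseudo-metrics. Fix an integer $V\ge1$ and $p\in(0,1/4]$. We call $\Theta$ *admissible* if it satisfies two conditions.

**RC1:** $\Theta$ shatters no set of $V+1$ points.

**RC2:** $p\le\sharp_n(\theta)\le1-p$ for all $\theta\in\Theta$.

Let $\mathcal S$ consist of the traces on $J_n$ of the members of $\Theta$ and of their complements. Our estimator depends on $\Theta$ only through $\mathcal S$. In the upper bounds we may therefore rename the regions so that $\theta_0\in\mathcal S$ is the one with the larger mean, that is, $\tau>0$.

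The error in [11] is measured by Lebesgue measure $\lambda$. Let $[\theta]$ be the union of the $n^{-1}\times n^{-1}$ pixels whose upper right nodes lie in $\theta$. Then
$$\lambda([\hat\theta]\triangle\theta_0)\le d(\hat\theta,\theta_0)+\lambda([\theta_0]\triangle\theta_0).$$
If $\partial\theta_0$ consists of boundedly many curves of bounded length, it meets $O(n)$ pixels. The last term is then $O(1/n)=O(\delta_n)$, so our rates carry over. Some regularity is needed here, because a Borel set can be changed on all nodes without changing it in measure.

### 3.2. Criterion function

On $\mathbb R^{J_n}$ let $\langle u,v\rangle=N^{-1}\sum_su_sv_s$, with norm $\|\cdot\|$. Put
$$h_\theta=1_\theta-\sharp_n(\theta),\qquad X=Y-\langle Y,1\rangle,\qquad S=\|X\|,\qquad G(\theta)=\langle Y,h_\theta\rangle=\langle X,1_\theta\rangle .$$
If $\bar x_n(\theta)$ is the average of $Y$ over $\theta$, the criterion of [11] is
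$$g_n(\theta)=\sharp_n(\theta)\sharp_n(\theta^c)\,|\bar x_n(\theta)-\bar x_n(\theta^c)|=|G(\theta)|.$$
Note that $\|h_\theta\|\le1/2$ and $\|h_\theta-h_{\theta'}\|^2\le d(\theta,\theta')$.

**Lemma 3.2.1.** *Let $p_0=\sharp_n(\theta_0)$. Then*
$$G(\theta)=\tau\{p_0(1-p_0)-\ell(\theta)\}+\langle\epsilon,h_\theta\rangle,\qquad\text{where}\quad p\,d(\theta,\theta_0)\le\ell(\theta)\le d(\theta,\theta_0).$$

*Proof.* The identity holds with
$$\ell(\theta)=\langle h_{\theta_0},h_{\theta_0}-h_\theta\rangle=(1-p_0)\,\sharp_n(\theta_0\setminus\theta)+p_0\,\sharp_n(\theta\setminus\theta_0).$$
The inequalities follow from RC2. □

### 3.3. VC class

We use Haussler's packing theorem [8]: a family of subsets of a finite set, with VC dimension at most $V$ and pairwise normalized Hamming distances at least $u\in(0,1]$, has at most $e(V+1)(2e/u)^V$ members.

Choose nested nets $\mathcal N_0\subset\mathcal N_1\subset\cdots\subset\mathcal S$, where $\mathcal N_j$ is maximal subject to having pairwise distances greater than $2^{-j}$. Then $\mathcal N_0$ has one element, and every member of $\mathcal S$ is within $2^{-j}$ of $\mathcal N_j$. Applying the theorem to $\Theta$ and to its complements gives
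$$|\mathcal N_j|\le C2^{Vj}.\tag{3}$$

The lower bounds rest on one particular VC class. Let $q$ be prime. Regard the field $F$ with $q^V$ elements as a vector space over $\mathbb F_q$, and let $F^*=F\setminus\{0\}$ and $M=q^V-1$. For each linear map $\phi:F\to\mathbb F_q$, including zero, put $H_\phi=\{x\in F^*:\phi(x)=1\}$.

**Lemma 3.3.1.** *The class $\{H_\phi\}$ has VC dimension at most $V$. If $\Phi$ is a uniformly chosen linear map, the vector $1_{H_\Phi}$ has coordinates of mean $1/q$ and covariance matrix $\preceq q^{-1}I$.*

*Proof.* Among $V+1$ points, one is a linear combination of the others. If $\phi=1$ on the others, its value at that point is determined. So the points are not shattered.

For $x\ne0$, $\Phi(x)$ is uniform. If $x,y$ are not proportional, $\Phi(x)$ and $\Phi(y)$ are independent. If they are proportional and distinct, they cannot both lie in $H_\Phi$. The covariance matrix is therefore $q^{-1}I-q^{-2}\sum_l1_l1_l^{\mathsf T}$, where $l$ runs over the proportionality classes. □

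### 3.4. Estimation algorithm

Evaluating $G$ on a whole fine net is too expensive, so we compare candidates by sampling. Suppose $S>0$. A *match of length $m$* between $\theta$ and $\theta'$ draws $\lceil m\rceil$ independent nodes with probabilities $X_s^2/(NS^2)$ and averages
$$S^2\{1_\theta(s)-1_{\theta'}(s)\}/X_s. \tag{4}$$
The winner is $\theta$ if the average is nonnegative, and $\theta'$ otherwise.

A *tournament with parameter $m\ge1$* has rounds $r=0,1,\dots$. In round $r$ the survivors are paired, with at most one bye, and play matches of length $m(3/2)^r$ using fresh draws. It ends when one candidate is left.

**Lemma 3.4.1.** *Fix $Y$. A tournament on a family $\mathcal C$ of $d$-diameter at most $D$ uses at most $8m|\mathcal C|$ draws, and its winner $\psi$ satisfies*
$$E\{\max_{\mathcal C}G-G(\psi)\}^2\le36S^2D/m .$$

*Proof.* Round $r$ has at most $2^{-r}|\mathcal C|$ matches of at most $2m(3/2)^r$ draws each. Summing gives the first claim.

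The variable (4) has mean $G(\theta)-G(\theta')$ and second moment at most $S^2D$. Fix a best survivor at the start of round $r$. In that round, the maximum of $G$ over the survivors falls by at most the absolute sampling error in the match of this survivor. That error has $L^2$ norm at most $(S^2D/m)^{1/2}(2/3)^{r/2}$. Now apply Minkowski's inequality and $\sum_r(2/3)^{r/2}<6$. □

Let $A=3/p$, and let $j_0$ be the least integer with $2^{-j_0}\le p/4$. The estimator is computed as follows.

1. Compute $\hat\tau=\max_{\theta\in\mathcal N_{j_0}}|G(\theta)|$. Let $L\ge0$ be the largest integer with $2^{(V+1)L}\le\max(1,N\hat\tau^2/S^2)$. If $S=0$, set $L=0$.
2. Let $\psi_0$ be the element of $\mathcal N_0$. For $j=1,\dots,L$, let $\psi_j$ be the winner of a tournament on
$$\mathcal C_j=\{\theta\in\mathcal N_j:d(\theta,\psi_{j-1})\le3A2^{-j}\}$$
with parameter $m_j=N2^{-VL}(3/2)^{L-j}$.
3. Return $\hat\theta_n=\psi_L$.

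Each $\mathcal C_j$ contains $\psi_{j-1}$. Since $\hat\tau\le S$, we have $2^{(V+1)L}\le N$, and so $m_j\ge1$.

*Preprocessing* means tabulating the nets up to level $j_0\vee\lfloor\log_2N/(V+1)\rfloor$, together with the indicator vectors and pairwise distances of their members. It does not involve the data. For fixed $V$ it takes polynomial time, given the list of the $O(N^V)$ traces of $\Theta$. We count an arithmetic operation, a table look-up or a uniform random draw as one operation.

**Lemma 3.4.2.** *After preprocessing, $\hat\theta_n$ is computed in at most $Cn^2$ operations.*

*Proof.* Step 1 costs $O(N)$. The alias method [16] draws nodes in constant time after $O(N)$ set-up. By (3), forming all the $\mathcal C_j$ costs $O(2^{VL})=O(N)$. By Lemma 3.4.1, the tournaments cost at most
$$C\sum_{j\le L}2^{Vj}m_j\le CN\sum_{j\le L}(3/4)^{L-j}=O(N).\qquad\square$$

### 3.5. Spatial autocorrelation

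Let $\Sigma$ be the covariance matrix of the noise, and let $\Lambda(k)$ be $N^{-1}$ times the sum of its $k\wedge N$ largest eigenvalues. For positive integers $a$ and $k\le N$,
$$\Lambda(ak)\le a\Lambda(k),\qquad \Lambda(N)/N\le\Lambda(k)/k.\tag{5}$$
By Ky Fan's principle, $\Lambda(k)$ is the maximum of $E\|P\epsilon\|^2=N^{-1}\operatorname{tr}(P\Sigma)$ over orthogonal projections $P$ of rank at most $k$.

For $b\ge1$ put
$$w(b)=b^{2-\alpha}\ \ (1<\alpha<2),\qquad w(b)=1+\log b\ \ (\alpha=2),\qquad w(b)=1\ \ (\alpha>2).$$

**Lemma 3.5.1.** *If $\epsilon\in\mathcal E_\alpha(\sigma)$ with $1<\alpha\le\infty$, then $\Lambda(k)\le C\sigma^2(k/N)\,w(\sqrt{N/k})$ for $1\le k\le N$.*

*Proof.* The case $\alpha=\infty$ is immediate. Otherwise let $b=\sqrt{N/k}$, and write $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ keeps the entries with $n|s-t|\le b$. The absolute row sums of $\Sigma_1$, and hence its operator norm, are at most $C\sigma^2w(b)$. Since $\alpha>1$, the Frobenius norm of $\Sigma_2$ is at most $C\sigma^2\sqrt N\,b^{1-\alpha}$. For a projection of rank at most $k$, this gives
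$$\operatorname{tr}(P\Sigma)\le C\sigma^2\{kw(b)+\sqrt{kN}\,b^{1-\alpha}\}.$$
Finally $\sqrt{kN}\,b^{1-\alpha}=kb^{2-\alpha}\le kw(b)$. □

The next lemma will let us hide a block pattern in noise with a prescribed correlogram.

**Lemma 3.5.2.** *Let $1<\alpha\le\infty$ and $b\ge1$. Let $Q_1,\dots,Q_M\subset\mathbb Z^2$ be disjoint axis-parallel rectangles, each side of which has between $b$ and $2b$ points. There is $C_1=C_1(\alpha)$ such that every finitely supported real array $a$ satisfies*
$$\sum_{x=1}^M\Big(\sum_{z\in Q_x}a_z\Big)^2\le\frac{C_1b^2}{w(b)}\sum_{z,z'}a_za_{z'}\rho_\alpha(z-z').$$

*Proof.* For $\alpha=\infty$ this is the Cauchy–Schwarz inequality. Let $\alpha<\infty$, and write $\hat a(\omega)=\sum_za_ze^{iz\cdot\omega}$. We have
$$\rho_\alpha(z)=\Gamma(\alpha/2)^{-1}\int_0^\infty t^{\alpha/2-1}e^{-t}e^{-t|z|^2}dt .$$
Taking the Fourier transform of the Gaussian shows that the quadratic form in the lemma equals $\int_{\mathbb R^2}|\hat a|^2f$, where
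$$f(\omega)=c\int_0^\infty t^{\alpha/2-2}e^{-t-|\omega|^2/(4t)}dt .$$
If $u\ge1$ and $|\omega|\le5/u$, integrating over $u^{-2}\le t\le2$ gives $f(\omega)\ge cw(u)$.

Let $\beta=2-\alpha$ if $\alpha<2$, and $\beta=1/2$ otherwise. Then $0<\beta<1$, and $w(b)\le C(b/u)^\beta w(u)$ for $1\le u\le b$. Taking $u=b\wedge(5/|\omega|)$, we obtain
$$1/f(\omega)\le C\{1+(b|\omega|)^\beta\}/w(b),\qquad\omega\in\mathbb T=[-\pi,\pi]^2.\tag{6}$$

Let $T$ be the left side in the lemma. Let $v$ equal $\sum_{z\in Q_x}a_z$ on each $Q_x$ and zero elsewhere, and write $|v|^2=\sum_zv_z^2$. Then $T=\sum_za_zv_z$ and $|v|^2\le4b^2T$. A shift by $t\ge1$ steps in a coordinate direction $e_i$ moves at most a fraction $t/b$ of each rectangle out of that rectangle. Hence
$$|v(\cdot+te_i)-v|^2\le4(1\wedge t/b)\,|v|^2 .$$
For $|y|\le\pi$, the terms with $t\le\pi/|y|$ show that $|y|^\beta\le C\sum_{t\ge1}t^{-1-\beta}|e^{ity}-1|^2$. By Parseval's identity and $\beta<1$,
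$$\int_{\mathbb T}|\omega|^\beta|\hat v|^2\le C|v|^2\sum_{t\ge1}t^{-1-\beta}(1\wedge t/b)\le Cb^{-\beta}|v|^2 .$$
With (6), this gives $\int_{\mathbb T}|\hat v|^2/f\le Cb^2T/w(b)$. The lemma now follows from
$$T^2\le\int_{\mathbb T}|\hat a|^2f\cdot\int_{\mathbb T}|\hat v|^2/f.\qquad\square$$

### 3.6. Rate of the estimator

We first prove a bound that holds for every covariance matrix.

**Theorem 3.6.1.** *Let $\Theta$ be admissible, and let the noise be centered with finite variances. Then, with $C=C(V,p)$,*
$$E\,d(\hat\theta_n,\theta_0)\le C\Big[N^{-1/(V+1)}+\min_{1\le k\le N}\Big\{k^{-1/V}+\frac{\Lambda(k)}{\tau^2}\Big\}\Big].$$

*Proof.* Fix $k$ and put $i=j_0+\lceil V^{-1}\log_2k\rceil$. Let $P$ be the projection onto the span of $\{h_\theta:\theta\in\mathcal N_i\}$, and define
$$Z=\|P\epsilon\|^2/\tau^2,\qquad R=\{S^2/(N\tau^2)\}^{1/(V+1)} .$$
By (3) and (5), $EZ\le C\Lambda(k)/\tau^2$. We shall show that
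$$E\{d(\hat\theta_n,\theta_0)\mid Y\}\le C(2^{-i}+Z+R).\tag{7}$$
This is trivial if $Z>p^2/16$, so assume $Z\le p^2/16$.

*The depth $L$.* For $\theta\in\mathcal N_{j_0}$ we have $|\langle\epsilon,h_\theta\rangle|\le\tau\sqrt Z/2\le\tau p/8$. Some such $\theta$ is within $p/4$ of $\theta_0$, and $p_0(1-p_0)\ge3p/4$. Lemma 3.2.1 and the bound $|\langle h_{\theta_0},h_\theta\rangle|\le1/4$ therefore give
$$p\tau/4\le\hat\tau\le\tau .$$
In particular $S>0$. By the definition of $L$ we have $2^{-L}\le CR$, and also $2^L\le1/R$ if $L\ge1$. In the latter case
$$\frac{S^2}{\tau^2}\sum_{j=1}^L\frac1{m_j}\le3R^{V+1}2^{VL}\le3R .$$
Put $\eta_j=\{\max_{\mathcal C_j}G-G(\psi_j)\}/\tau$. The diameter of $\mathcal C_j$ is at most $6A2^{-j}$. Lemma 3.4.1, applied conditionally on the earlier tournaments, now gives
$$2^{-L}+E\Big\{\sum_{j=1}^L2^j\eta_j^2\ \Big|\ Y\Big\}\le CR.\tag{8}$$

*The descent.* Call $j\ge1$ *good* if $j\le i\wedge L$, $6AZ\le2^{-j}$ and $\eta_j\le2^{-j}$. Let $T$ be the first index that is not good. We claim that
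$$d(\psi_j,\theta_0)\le A2^{-j}\qquad(0\le j<T).$$
This is clear for $j=0$. Suppose it holds for $j-1$ and that $j$ is good. Take $\theta'\in\mathcal N_j$ within $2^{-j}$ of $\theta_0$. Then $d(\theta',\psi_{j-1})\le(2A+1)2^{-j}$, so $\theta'\in\mathcal C_j$ and $G(\psi_j)\ge G(\theta')-\tau\eta_j$. The vector $h_{\psi_j}-h_{\theta'}$ lies in the range of $P$ and has squared norm at most $6A2^{-j}$. By Lemma 3.2.1,
$$p\,d(\psi_j,\theta_0)\le\ell(\psi_j)\le\ell(\theta')+\eta_j+\sqrt{6AZ2^{-j}}\le3\cdot2^{-j},$$
which proves the claim.

The steps from $T$ onward move the estimate by at most $\sum_{j\ge T}3A2^{-j}=6A2^{-T}$, whatever the data. Considering each way in which $T$ can fail to be good, we get
$$d(\hat\theta_n,\theta_0)\le8A2^{-T}\le8A\Big(2^{-i}+2^{-L}+6AZ+\sum_{j=1}^L2^j\eta_j^2\Big).$$
Together with (8), this proves (7).

*Expectations.* We have $2^{-i}\le k^{-1/V}$ and $ES^2\le\tau^2+\Lambda(N)$. By Jensen's inequality and (5),
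$$ER\le N^{-1/(V+1)}+\Big(\frac{\Lambda(k)}{k\tau^2}\Big)^{1/(V+1)}\le N^{-1/(V+1)}+k^{-1/V}+\frac{\Lambda(k)}{\tau^2}.$$
The last step bounds a weighted geometric mean by a sum. Taking expectations in (7) completes the proof. □

**Theorem 3.6.2.** *Let $\Theta$ be admissible.*

*(a) If $1<\alpha\le\infty$, $\epsilon\in\mathcal E_\alpha(\sigma)$, $\tau\ge\kappa\sigma$ with $0<\kappa\le1$, and $n\ge3$, then*
$$E\,d(\hat\theta_n,\theta_0)\le C\delta_n .$$

*(b) Suppose that, as $n\to\infty$, $V,p,\tau$ are fixed, the variances are bounded, and $\sum_{s,t}\Sigma_{st}^2=o(N^2)$. Then $E\,d(\hat\theta_n,\theta_0)\to0$. Moreover $\bar x_n(\hat\theta_n)\to\mu_1$ and $\bar x_n(\hat\theta_n^c)\to\mu_2$ in $L^1$.*

The noise condition in (b) holds for every weakly stationary field whose correlation tends to zero.

*Proof.* (a) We may assume $\delta_n<1$. Take $k=\lfloor\delta_n^{-V}\rfloor$, so that $1\le k\le N$ and $k^{-1/V}\le2\delta_n$. In the three cases of (1), Lemma 3.5.1 bounds $\Lambda(k)/\tau^2$ by $C\kappa^{-2}$ times
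$$\delta_n^Vn^{-2},\qquad\delta_n^Vn^{-2}\log n,\qquad(\delta_n^Vn^{-2})^{\alpha/2},$$
respectively. Each of these equals $\kappa^2\delta_n$. Now apply Theorem 3.6.1.

(b) For fixed $k$,
$$\Lambda(k)\le N^{-1}\Big(k\sum_{s,t}\Sigma_{st}^2\Big)^{1/2}\to0 .$$
Letting $n\to\infty$ and then $k\to\infty$ in Theorem 3.6.1 proves the first claim. Write $D=d(\hat\theta_n,\theta_0)$. By RC2,
$$p\,|\bar x_n(\hat\theta_n)-\mu_1|\le\tau D+|\langle\epsilon,1_{\theta_0}\rangle|+\|\epsilon\|\sqrt D .$$
The right side has expectation at most $\tau ED+\sqrt{\Lambda(1)}+\sqrt{\Lambda(N)ED}$, which tends to zero. The argument for $\mu_2$ is the same. □

### 3.7. Optimality of the rate

Let $B,W\subset(0,1]^2$ be disjoint, and label the points of $W$ by a map $\chi:W\to F^*$. Define
$$\theta_\phi=B\cup\chi^{-1}(H_\phi),\qquad\zeta^\phi=1_{\chi^{-1}(H_\phi)}-q^{-1}1_W .$$
By Lemma 3.3.1, the class $\{\theta_\phi\}$ satisfies RC1. For uniform $\Phi$, the field $\zeta^\Phi$ is centered and
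$$\operatorname{var}\Big(\sum_sa_s\zeta_s^\Phi\Big)\le\frac1q\sum_{x\in F^*}\Big(\sum_{s:\chi(s)=x}a_s\Big)^2.\tag{9}$$

**Lemma 3.7.1.** *Suppose $\sharp_n(W)\le1/2$. Let the true region be $\theta_\Phi$ and the noise be $\tau\zeta^{\Phi'}+\xi$, where $\Phi,\Phi'$ are uniform and $\Phi,\Phi',\xi$ are independent. Then every estimator, randomized or not, satisfies*
$$E\,d^*(\hat\theta,\theta_\Phi)\ge\sharp_n(W)/(2q).$$

*Proof.* The data
$$Y=\mu_2+\tau(1_B+q^{-1}1_W+\zeta^\Phi+\zeta^{\Phi'})+\xi$$
are symmetric in $\Phi$ and $\Phi'$. Hence $E\,d^*(\hat\theta,\theta_\Phi)=E\,d^*(\hat\theta,\theta_{\Phi'})$. The sum of these two quantities is at least
$$E\,d^*(\theta_\Phi,\theta_{\Phi'})=2\sharp_n(W)q^{-1}(1-q^{-1})\ge\sharp_n(W)/q.\qquad\square$$

**Theorem 3.7.1.** *Let $1<\alpha\le\infty$. There are $c>0$ and $n_0$, depending only on $V$ and $\alpha$, such that the following hold for $n\ge n_0$, $0<\kappa\le1$ and $\tau=\kappa\sigma$.*

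*(a) There are an admissible class $\Theta$ and a centered noise with covariance exactly $\sigma^2\rho_\alpha(n(s-t))$ for which every estimator satisfies*
$$\sup_{\theta_0\in\Theta}E\,d^*(\hat\theta,\theta_0)\ge c\,\delta_n .$$

*(b) If the bound is weakened to $c\,\delta_n/\log^4n$, then $\Theta$ can be taken to be a single class of finite unions of rectangles, depending only on $V$.*

*(c) For $\alpha=\infty$, the noise in (a) can be taken to be the restriction of a strictly stationary field on $\mathbb Z^2$.*

*In each case the noise law may depend on $n$ but does not depend on $\theta_0$.*

*Proof.* (a) Let $B=(0,1]\times(0,1/3]$. For $0<a\le1/4$, place a square of side $a$ in the strip $(0,1]\times(1/3,2/3]$. Inside it place $M$ disjoint half-open axis-parallel squares of side $a/(2q^{V/2})$. Let $W$ be their union, and give each square its own label in $F^*$. Call the resulting class $\Theta(q,a)$. It is admissible for $n\ge8$.

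Put $b=\lfloor na/(2q^{V/2})\rfloor$. If $b\ge1$, the nodes in each small square form a rectangle with sides between $b$ and $2b$, and $\sharp_n(W)\ge a^2/32$. By (9) and Lemma 3.5.2, the matrix
$$\sigma^2\big(\rho_\alpha(n(s-t))\big)_{s,t}-\tau^2\operatorname{cov}(\zeta^{\Phi'})$$
is positive semidefinite provided
$$C_1\kappa^2b^2\le q\,w(b).\tag{10}$$
Let $\xi$ be an independent centered Gaussian vector with this covariance. Then $\tau\zeta^{\Phi'}+\xi$ has the required covariance, and Lemma 3.7.1 gives a maximal risk of at least $a^2/(64q)$.

It remains to arrange (10). Let $K=\max\{2,(2V+2)C_1\}$, and suppose
$$K/\delta_n\le q\le4K/\delta_n,\qquad a\ge c/\log^2n .\tag{11}$$
Since $\delta_n\ge n^{-2/(V+1)}$, for large $n$ we have
$$n^{1/(2V+2)}\le b\le nq^{-V/2}.$$
In the three cases of (1), $\kappa^2b^2/(qw(b))$ is therefore at most
$$\kappa^2n^2q^{-V-1},\qquad(2V+2)\,\kappa^2n^2q^{-V-1}/\log n,\qquad\kappa^2n^\alpha q^{-1-\alpha V/2}.$$
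By (1) and $q\delta_n\ge K$, each is at most $(2V+2)/K$. So (10) holds. Take $a=1/4$ and, by Bertrand's postulate, a prime $q$ as in (11). This proves (a).

(b) For $l\ge1$ choose a prime $q_l\in[2^l,2^{l+1}]$ and put $a_l=1/(4l^2)$. Since $\sum a_l<1$, the squares of sides $a_l$ fit disjointly in the strip. Let
$$\Theta=\bigcup_{l\ge1}\Theta(q_l,a_l).$$
A shattered set avoids $B$ and is contained in one member of $\Theta$, so it lies in one of these squares. The other subclasses have empty trace on that square, as does the member with $\phi=0$. Thus RC1 still holds.

Given $n$, choose $l$ with $K/\delta_n\le2^l<2K/\delta_n$. Then $l\le C\log n$ and (11) holds. The maximal risk is at least $a_l^2/(64q_l)\ge c\,\delta_n/\log^4n$.

(c) Identify $J_n$ with $\{1,\dots,n\}^2$. Take a prime $q\in[4/\delta_n,8/\delta_n]$, so that $M\le N$ for large $n$. Let $\gamma$ generate the cyclic group $F^*$, and put $\chi(z)=\gamma^{z_1+nz_2}$ for all $z\in\mathbb Z^2$. Let $B$ consist of the nodes with $z_2\equiv1\pmod3$, and $W$ of those with $z_2\equiv0\pmod3$. For $n\ge8$, the class $\{\theta_\phi\}$ is admissible and $1/4\le\sharp_n(W)\le1/3$.

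Let $U$ be uniform modulo 3 and independent of $\Phi'$. The field
$$z\mapsto1\{z_2\equiv U\}\big(1\{\Phi'(\chi(z))=1\}-q^{-1}\big)$$
is strictly stationary. Indeed, a shift by $y$ replaces $(\Phi',U)$ by $(\Phi'(\chi(y)\,\cdot),U-y_2)$, which has the same law. Tile $\mathbb Z^2$ by squares of side $2n$ with a uniformly random offset, and use an independent copy of this field on each tile. The result $\zeta$ is again strictly stationary.

Given the offset and the $U$'s, the field $\zeta$ is centered and independent across tiles. On any $n\times n$ square, $z_1+nz_2$ runs through $N$ consecutive integers. Each label therefore occurs at most $4\lceil N/M\rceil\le16Nq^{-V}$ times in a tile. Lemma 3.3.1 and the Cauchy–Schwarz inequality give, for finitely supported $a$,
$$\tau^2\operatorname{var}\Big(\sum_za_z\zeta_z\Big)\le16\sigma^2\kappa^2Nq^{-V-1}\sum_za_z^2\le\sigma^2\sum_za_z^2 .$$
Hence there is an independent centered stationary Gaussian field $\xi$ such that $\epsilon=\tau\zeta+\xi$ is uncorrelated with variance $\sigma^2$. This field is strictly stationary.

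With probability at least $1/12$, the window $J_n$ lies in one tile and $U\equiv0$ on that tile. Conditionally on this event, Lemma 3.7.1 applies. The maximal risk is thus at least $1/(96q)\ge c\,\delta_n$. □

Theorems 3.6.2(a) and 3.7.1(a) together prove (2). Each noise constructed above is a Gaussian field plus a field bounded by $\sigma$. Requiring light tails of the individual errors would therefore not improve the rate.

## 4. COMPARISON WITH THE EARLIER ESTIMATORS

### 4.1. Thresholding

The algorithm of [11, §3.4] returns a level set $T_y=\{s:Y_s\ge y\}$. It maximizes $g_n$ over all subsets of the lattice, whereas the consistency argument there concerns maximization over $\Theta$. No choice of level can be consistent, even for independent noise.

**Lemma 4.1.1.** *Let the noise be independent $N(0,\sigma^2)$, with $\sigma,\tau>0$ fixed, and let $\pi_0=P(\epsilon_s>\tau/2)$. Under RC2,*
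$$\inf_yd^*(T_y,\theta_0)\ge p\pi_0-o_P(1).$$

*Proof.* Let $y_0=(\mu_1+\mu_2)/2$. By the law of large numbers, each of $T_{y_0}$ and $T_{y_0}^c$ meets each of $\theta_0$ and $\theta_0^c$ in a set of $\sharp_n$-measure at least $p\pi_0-o_P(1)$. Every $T_y$ either contains $T_{y_0}$ or is disjoint from $T_{y_0}^c$. In both cases it is at least that far from $\theta_0$ and from $\theta_0^c$. □

### 4.2. Maximization over the whole class

Let $\tilde\theta_n$ maximize $g_n$ over $\Theta$. The next theorem gives a rate for the uniform convergence of the criterion, and the exact worst-case rate of $\tilde\theta_n$.

**Theorem 4.2.1.** *Let $V\ge2$, $1<\alpha\le\infty$ and $\tau=\sigma$. For every admissible class and every $\epsilon\in\mathcal E_\alpha(\sigma)$,*
$$E\sup_{\theta\in\Theta}|G(\theta)-EG(\theta)|\le C\sigma n^{-1/V},\qquad E\,d^*(\tilde\theta_n,\theta_0)\le Cn^{-1/V}.$$
*For each large $n$, there are an admissible class, a region $\theta_0$ in it and an uncorrelated noise of variance $\sigma^2$ with $E\,d^*(\tilde\theta_n,\theta_0)\ge cn^{-1/V}$.*

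*Proof.* Let $i=\lfloor V^{-1}\log_2N\rfloor$, and approximate $\theta$ successively by its nearest points in $\mathcal N_0,\dots,\mathcal N_i$. The $j$th increment of $h$ has squared norm at most $3\cdot2^{-j}$ and lies in the span of $\{h_{\theta'}:\theta'\in\mathcal N_j\}$. The remainder has squared norm at most $2^{-i}$. Hence
$$E\sup_\theta|\langle\epsilon,h_\theta\rangle|\le C\sum_{j=0}^i2^{-j/2}\Lambda(2^{Vj})^{1/2}+\sigma2^{-i/2}.$$
With $\alpha'=\alpha\wedge\frac32$, Lemma 3.5.1 gives $\Lambda(k)\le C\sigma^2(k/N)^{\alpha'/2}$. Since $V\alpha'/2>1$, the resulting geometric sum is at most $C\sigma2^{-i/2}\le C\sigma n^{-1/V}$.

Either $\tilde\theta_n$ or its complement maximizes $G$ over $\mathcal S$. Lemma 3.2.1 then gives
$$p\tau\,d^*(\tilde\theta_n,\theta_0)\le2\sup_\theta|\langle\epsilon,h_\theta\rangle|,$$
which proves the second bound.

For the lower bound, take a prime $q$ with $\frac12(N/8)^{1/V}\le q\le(N/8)^{1/V}$. Identify $F^*$ with a set $W$ of $M$ nodes, and put $u=M/N\in[c,1/8]$. Choose further disjoint sets $B$ of $\lfloor N/2\rfloor$ nodes and $D$ of $\lceil uNq^{-1/2}/4\rceil$ nodes. Let
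$$\Theta=\{B\}\cup\{B\cup D\cup H_\phi\}_\phi,\qquad\theta_0=B .$$
A shattered set that meets $D$ has only one point, so $\Theta$ is admissible for large $n$.

By Lemma 3.3.1 we may take $\epsilon=\sigma\sqrt q\,\zeta^\Phi+\xi$ with covariance $\sigma^2I$, where $\xi$ is an independent centered Gaussian vector with covariance $\preceq\sigma^2I$. If $\Phi\ne0$, then $|H_\Phi|=q^{V-1}$ and $\langle\zeta^\Phi,1\rangle=1/(qN)$. In that case Lemma 3.2.1 gives
$$G(B\cup D\cup H_\Phi)-G(B)\ge\sigma\big\{\tfrac34uq^{-1/2}-C/q\big\}+\langle\xi,h_{D\cup H_\Phi}\rangle .$$
The last term is centered with variance at most $\sigma^2/N\le\sigma^2/q^2$. Also $G(B)=\sigma\{1/4+o_P(1)\}$. So, with probability tending to one, $\tilde\theta_n\ne B$, and then
$$d^*(\tilde\theta_n,B)\ge\sharp_n(D)\ge cn^{-1/V}.\qquad\square$$

For $V\ge2$, $\alpha>1$ and $\kappa=1$, the rate $\delta_n$ is smaller than $n^{-1/V}$ by a power of $n$. Full maximization of the criterion is therefore not minimax.

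## 5. CONCLUDING REMARKS

For covariances of order $h^{-\alpha}$ with $\alpha>1$, the worst-case minimax error over admissible classes has the exact order (1). A single estimator attains it in $O(n^2)$ operations after preprocessing. Under the noise assumptions of [11], this estimator has error $O((n^{-2}\log n)^{1/(V+1)})$, and the power of $n$ cannot be improved uniformly.

The class must be known, and the preprocessing is not claimed to take linear time. The lower bounds concern the hardest classes of a given dimension, so particular families such as ellipses may allow faster rates. For $\alpha\le1$ we prove consistency but do not determine the optimal rate. For $1<\alpha\le2$ our least favorable noise is only weakly stationary, and we do not know whether strict stationarity improves the rate in that range.
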